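# A Cubic Trade-off Between Oblivious Static Regret and Adaptive Dynamic Regret in Bandits with Deterministic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $A$-armed bandits over $T$ rounds, with deterministic losses that are constant on each of $S$ intervals. Periodically trying every arm gives the optimal dynamic regret $O(\sqrt{SAT})$, even against an adaptive adversary. Qian and Wei (2026) nearly attain this rate together with static regret $\widetilde O(\sqrt{AT})$, but they assume an oblivious adversary for both guarantees. We ask whether the dynamic guarantee can remain valid against adaptive adversaries if the static one is required only against oblivious adversaries.

This is possible for a constant number of arms and impossible in general. The best dynamic regret is
$$\widetilde\Theta\big(\min\{T,\ S^{2/3}\sqrt{AT},\ A\sqrt{ST}\}\big).$$
More generally, for every static budget $R\ge\sqrt{AT}\log T$, we determine the best dynamic regret $D$ up to universal constants. With many arms, the frontier is $RD^3\asymp(SAT)^2$. The lower bound uses an adaptive adversary that exactly reproduces the feedback of an oblivious one while hiding many more opportunities. The matching algorithm audits its own dynamic regret on random groups of arms.

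## 1 Introduction

A bandit learner can be compared with the best fixed arm, which gives its *static regret*, or with the best arm of each round, which gives its *dynamic regret*. Suppose losses are observed without noise and the loss sequence has at most $S$ constant pieces. Each benchmark then has a simple algorithm that works against adaptive adversaries. EXP3 has regret $\widetilde O(\sqrt{AT})$ against every fixed arm (Auer et al., 2002). *Sweeping*, which periodically tries all arms and then plays the best, has dynamic regret $O(\sqrt{SAT})$. The latter rate is optimal (Wei et al., 2016).

Against an adaptive adversary, the two guarantees are incompatible (Marinov and Zimmert, 2021; Qian and Wei, 2026). Against an oblivious adversary, Qian and Wei (2026) obtain both up to logarithmic factors. Zhang (2026) later removed their assumptions of deterministic losses and known $S$, for expected regret.

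These results do not say whether one can improve on sweeping while keeping its guarantee. The existing lower bounds require *both* regrets to be small against an adaptive adversary, and the algorithms promise *neither*. Our question is therefore: *if static regret must be small only against oblivious adversaries, how small can dynamic regret be against adaptive ones?*

The answer is a new rate, which for many arms lies strictly between the two known rates. The table gives the best dynamic regret compatible with static regret $\widetilde O(\sqrt{AT})$. It omits logarithms and the cap at $T$.

| Static guarantee holds against | Dynamic regret: oblivious, $S$ pieces | Dynamic regret: adaptive, $S$ pieces |
|---|---|---|
| oblivious adversaries with $S$ pieces | $\sqrt{SAT}$ (Qian and Wei) | $\min\{S^{2/3}\sqrt{AT},\,A\sqrt{ST}\}$ (**Theorems 1 and 2**) |
| all adaptive adversaries | $\sqrt{SAT}$ (Theorem 3) | $S\sqrt{AT}$ (see Appendix A) |

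Thus the dynamic guarantee of Qian and Wei extends to adaptive adversaries at a price of $\min\{S^{1/6},\sqrt A\}$, and at no smaller price. For two arms, the setting of their lower bound, this price is a constant. The obstruction comes from correlations among many arms.

We determine the trade-off for every static budget $R\ge\sqrt{AT}\log T$. We also allow the static guarantee to cover oblivious sequences with any number $Q\ge S$ of pieces. Appendix A discusses earlier work and the ideas we borrow from it.

## 2 Preliminaries

**Notation.** We write $[N]=\{1,\dots,N\}$ and $z^+=\max\{z,0\}$, and use $\mathbb I\{\cdot\}$ for indicators. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal. A tilde hides logarithmic factors.

**Problem setup.** Assume $A\ge2$, $T\ge8A$ and $2\le S\le Q\le T$. In round $t$, the adversary chooses $c_t\in[0,1]^A$. The learner chooses $a_t\in[A]$ and observes $c_t(a_t)$ exactly. Define
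$$\mathrm{SReg}(a)=\sum_{t=1}^T\big(c_t(a_t)-c_t(a)\big),\qquad \mathrm{DReg}=\sum_{t=1}^T\Big(c_t(a_t)-\min_a c_t(a)\Big),$$
and $\mathrm{SReg}=\max_a\mathrm{SReg}(a)$.

A *piece* is a maximal interval on which $c_t$ is constant. Let $\mathrm{Obl}(Q)$ be the set of fixed loss sequences with at most $Q$ pieces. Let $\mathrm{Ada}(S)$ be the set of adversaries that choose $c_t$ from the history before round $t$ and produce at most $S$ pieces on every play. The learner knows $A,T,S,Q$.

Our bounds are stated in terms of
$$\mathsf D(R)=\min\left\{T,\ \sqrt{SAT}+\min\left\{\frac{SAT}{R},\ \Big(\frac{SQA^2T^2}{R}\Big)^{1/3},\ A\sqrt{QT}\right\}\right\}.$$

Sweeping with period $d\ge A$ pulls each arm once at the start of a period, then plays the best observed arm until the period ends. At most $S-1$ periods contain a change, so against $\mathrm{Ada}(S)$ it always satisfies
$$\mathrm{DReg}\le A\lceil T/d\rceil+Sd.\tag{1}$$

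**Paper organization.** Section 3 presents the lower bound. Section 4 explains how a learner can match it, and Section 5 gives the algorithm. Complete proofs are in Appendices B–E.

## 3 A Lower Bound for Mixed Adversaries

**Theorem 1.** *Let $R>0$. If an algorithm satisfies $\mathbb E[\mathrm{SReg}]\le R$ on every sequence in $\mathrm{Obl}(Q)$, then some adversary in $\mathrm{Ada}(S)$ forces $\mathbb E[\mathrm{DReg}]=\Omega(\mathsf D(R))$.*

*Proof sketch.* Appendix B contains the proof. One arm always has loss $1/2$. Every other arm is either *good*, with loss $0$, or *bad*, with loss $1$.

First consider an oblivious adversary that works in blocks of length $d$. It activates each block with probability about $m/d$. In an active block, it makes a random $1/m$ fraction of the arms good. This uses about $mT/d^2$ pieces. Testing an arm succeeds with probability about $1/d$ and then earns at most $d/2$. With suitable constants, testing is unprofitable, so the learner makes only $O(R)$ tests.

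An adaptive adversary can generate feedback with exactly the same law. It makes the untested arms good *independently*, each with the probability that the oblivious model assigns to it given the feedback so far. Some arm is now good during an $A/d$ fraction of the time, compared with $m/d$ before. The dynamic regret is $\Omega(AT/d)$.

The adversary must pay to conceal the missing correlation. In the oblivious model, a failed test lowers the chance that any other arm is good, by a factor of about $1-1/m$. The adaptive adversary imitates this by turning each good arm bad with probability about $1/m$. This costs $O(A/(md))$ changes per test in expectation.

The two budgets therefore require
$$\frac{mT}{d^2}\lesssim Q,\qquad \frac{AR}{md}\lesssim S.$$
Balancing them over $m$ gives $d^3\asymp ART/(SQ)$, which is the cube-root term of $\mathsf D(R)$. The endpoints $m\asymp A$ and $m=1$ give the other two terms of the inner minimum. $\square$

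For $Q=S$, the cube-root term corresponds to $RD^3\gtrsim(SAT)^2$. The theorem applies to the algorithm of Qian and Wei by taking their failure probability to be $1/T$.

The theorem also shows what a loose bound on the number of pieces costs. For $R\asymp\sqrt{AT}$, the inner minimum is of order
$$\sqrt{AT}\cdot\min\{S,\ (SQ)^{1/3},\ \sqrt{QA}\}.$$
Once $Q\ge S^2$, restricting the static guarantee to oblivious adversaries no longer helps.

## 4 Opportunities for an Audit

This section is informal. The learner would like to run an algorithm designed for oblivious losses, and change to sweeping if its dynamic regret becomes large. To notice this, it performs *audits* at random times. An audit pulls $m$ random arms and compares the best with the learner's recent average loss. The choice of $m$ balances two errors.

**Small audits are imprecise.** An audit includes the best arm with probability about $m/A$. The measured regret must therefore be multiplied by $A/m$ to certify the true regret. On $\mathrm{Obl}(Q)$, we can keep the measured regret at $O(\sqrt{QmT})$. An adaptive adversary can thus cause regret $A\sqrt{QT/m}$ without raising suspicion.

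**Large audits can be spoiled.** The static budget pays for one audit every $mT/R$ rounds. An adaptive adversary that sees an audit begin can hide the good arm, at the cost of one change. With $S$ changes it conceals regret $SmT/R$. An audit with $m=1$ is immune, because it ends before the adversary can react.

Balancing $A\sqrt{QT/m}$ against $SmT/R$ gives the cube-root term of Theorem 1.

It remains to keep the measured regret small on oblivious sequences. We follow the principle of Qian and Wei that gains from exploration can finance further exploration. Audits also serve to discover good arms, and profitable discoveries make later audits more frequent.

## 5 General Algorithm

The algorithm has two layers. An *adviser* proposes an arm $y_t$ with small static regret. A procedure called Scout tries to improve on that advice and maintains an audit statistic $Z$.

The adviser is the optimistic Broad-OMD algorithm of Wei and Luo (2018), whose guarantee is stated in Lemma 3. It predicts each arm's loss by the last value it observed for that arm. We call an observation that differs from its prediction a *surprise*.

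> **Algorithm 1: Main algorithm**
>
> **Parameters:** $(d,m,W)$ for Scout, a threshold $\theta\in(0,\infty]$, and $\rho=\sqrt{SA/T}$. The adviser uses learning rate $\eta=1/(162\sqrt S)$.
>
> In each round $t$:
> 1. Draw $y_t$ from the adviser's current distribution.
> 2. With probability $\rho$, independently, make this a *training round*: play $y_t$ and update the adviser. Otherwise, let Scout play its next round with advice $y_t$.
> 3. If the adviser has had more than $SA$ surprises, use EXP3 for all remaining rounds.
> 4. If $Z>\theta$, raise the *alarm* and use sweeping with period $d$ for all remaining rounds.

Scout may hold an *incumbent* arm $b$, with a recorded loss $x$ and a trust level $V$. To *use the incumbent* means to play $b$ and then do the following: if the observed loss exceeds $x$, discard the incumbent; otherwise, set $x$ to the observed loss.

> **Algorithm 2: Scout**
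>
> **Parameters:** integers $1\le m\le A$ and $7A\le d\le T$, and a real $W\ge d$.
>
> Start with $w_1=W$, $Z=0$ and no incumbent. Divide Scout's rounds into blocks of length $d$. In block $k$:
>
> 1. Set $P_k=0$ and draw $\xi_k\sim\mathrm{Bernoulli}(d/w_k)$.
> 2. If $\xi_k=1$, spend the first $m+1$ rounds on an *audit*:
>    - Pull $m$ independent uniform arms. Let $u_k$ be the smallest observed loss, attained by $b'$.
>    - In the next round, use the incumbent if there is one. Otherwise play the advice.
>    - If there is now no incumbent, set $(b,x,V)=(b',u_k,4)$. Otherwise, if $u_k<x$, set $(b,x)=(b',u_k)$.
> 3. Every other round $t$ is *ordinary*. If there is no incumbent, play $y_t$. Otherwise, use the incumbent with probability $1-1/V$, and with probability $1/V$ perform a *check*:
>    - Play $y_t$ and let $g_t=(c_t(y_t)-x)^+$.
>    - Add $Vg_t$ to $P_k$, then set $V\leftarrow\min\{d,V+g_t\}$.
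>    - If $c_t(y_t)<x$, set $(b,x)=(y_t,c_t(y_t))$.
> 4. At the end of the block, let $\kappa_k=\frac12\min\{P_k,d\}$. Let $w_{k+1}$ be the projection of $w_k+\xi_k(m+5-\kappa_k)$ onto $[d,W]$.
> 5. If $k\ge2$ and $\xi_k=1$, add $w_k(\bar\ell_{k-1}-u_k)^+$ to $Z$, where $\bar\ell_{k-1}$ is Scout's average loss in block $k-1$.

The variable $w_k$ is the current mean spacing between audits. It increases with their cost and decreases with their estimated profit.

**Guarantees of the components.** The advice has regret $O(\sqrt{AT}\log T)$ against each arm (Lemma 4). Scout loses $O(mT/W)$ relative to the advice (Lemma 5). Both statements hold against all adaptive adversaries. On oblivious sequences, $Z$ stays small with high probability (Lemma 7). Against $\mathrm{Ada}(S)$, a small $Z$ certifies small dynamic regret (Lemma 8). Appendix E chooses the parameters and combines these facts.

**Theorem 2.** *For every $R\ge\sqrt{AT}\log T$, there is an algorithm with $\mathbb E[\mathrm{SReg}]=O(R)$ on $\mathrm{Obl}(Q)$ and $\mathbb E[\mathrm{DReg}]=O(\mathsf D(R))$ against $\mathrm{Ada}(S)$.*

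Disabling the alarm gives the opposite mixed guarantee as a by-product.

**Theorem 3.** *There is an algorithm with $\max_a\mathbb E[\mathrm{SReg}(a)]=O(\sqrt{AT}\log T)$ against every adaptive adversary and $\mathbb E[\mathrm{DReg}]=O(\sqrt{SAT})$ on $\mathrm{Obl}(S)$.*

## 6 Conclusion

The two guarantees of Qian and Wei depend on obliviousness in different ways. In expectation, the static guarantee can be extended to adaptive adversaries at no cost. Extending the dynamic guarantee instead costs a factor of $\min\{S^{1/6},\sqrt A\}$, up to logarithms and the cap at $T$. Our upper bound relies on exact observations and on $R\ge\sqrt{AT}\log T$. We do not claim that Theorem 1 is tight for smaller budgets.

## Appendix A: Related Work

Marinov and Zimmert (2021) prove the trade-off $RD\gtrsim SAT$ with noisy losses and at least three arms. Qian and Wei (2026) prove it with deterministic losses and two arms. Both arguments apply the static guarantee to an adaptive adversary, so neither result implies Theorem 1. Indeed, Theorem 2 shows that this trade-off is false in our setting when $Q=S$. Taking $Q=T$ in Theorem 1 recovers it for deterministic losses and every $A$. Together with Case 1 of Appendix E, this gives the last entry of the table in Section 1.

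Zhang (2026) obtains near-optimal switching regret against oblivious adversaries for all numbers of comparator switches at once. That result gives no guarantee against adaptive adversaries.

We use several earlier ideas:

- The loss values $0,\frac12,1$, and the use of negative regret to pay for exploration, come from Qian and Wei (2026).
- Bubeck et al. (2019, Theorem 1) use an adaptive adversary that imitates independent losses by resampling an arm only after it is pulled. Our adversary builds on this. It must also imitate losses that are correlated across arms and time, while both adversaries respect budgets on their changes.
- Updating a main learner on separate random rounds, and measuring gains relative to it, also appear in Zhang (2026).
- Changing permanently to a robust algorithm after a failed test follows Bubeck and Slivkins (2012).

## Appendix B: Proof of Theorem 1

Put $n=A-1$ and $c_0=1/2304$.

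**Lemma 1.** *Suppose a real $m\in[1,n]$ and an integer $d$ satisfy*
$$8n\le d\le T,\qquad Qd^2\ge4mT,\qquad 0<R\le c_0\min\Big\{\frac{Smd}{n},\frac{mT}{d}\Big\}.$$
*If an algorithm has $\mathbb E[\mathrm{SReg}]\le R$ on $\mathrm{Obl}(Q)$, then some adversary in $\mathrm{Ada}(S)$ forces $\mathbb E[\mathrm{DReg}]\ge nT/(300d)$.*

*Proof.* Arm 1 always has loss $1/2$. The other $n$ arms are *risky*, and each is good (loss $0$) or bad (loss $1$). There are $B=\lfloor T/d\rfloor\ge T/(2d)$ blocks of length $d$. In leftover rounds, all risky arms are bad. Set
$$p=\frac1{4d},\qquad\beta=\frac1m,\qquad\alpha=pm.$$

A *probe* is a pull of a risky arm not yet pulled in the current block, made before any good arm has been observed in that block. It is a *hit* if the arm is good and a *miss* otherwise. Let $N$ be the total number of probes.

**Step 1: An oblivious prior.** Under the prior $\mu$, each block is independently active with probability $\alpha$. In an active block, each risky arm is independently good throughout the block with probability $\beta$. All other risky arms are bad.

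After $j$ misses in a block, a probe hits with probability
$$h_j=\frac{p(1-\beta)^j}{1-\alpha+\alpha(1-\beta)^j}.$$
This formula gives
$$p(1-\beta)^j\le h_j\le p,\qquad(1-\beta)h_j\le h_{j+1}\le h_j.\tag{2}$$
After a hit, the risky arms not yet pulled in the block are independently good with probability $\beta$.

Let $\mu'$ be obtained from $\mu$ by deactivating all active blocks after the first $\lfloor(Q-1)/2\rfloor$. It is supported on $\mathrm{Obl}(Q)$. By Markov's inequality, the two sequences differ with probability at most
$$\frac{2\alpha B}{Q}\le\frac{mT}{2Qd^2}\le\frac18.$$

The regret against arm 1 in a block is at least half the number of misses, minus $d/2$ if there is a hit. Under $\mu'$, each probe hits with conditional probability at most $p$. Hence
$$R\ge\mathbb E_{\mu'}[\mathrm{SReg}(1)]\ge\frac{1-p-pd}{2}\,\mathbb E_{\mu'}[N]\ge\frac14\mathbb E_{\mu'}[N].$$
Only active blocks can contain a hit. Markov's inequality therefore gives
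$$\Pr_\mu(N>32R)\le\tfrac14,\qquad\Pr_\mu(\text{more than }B/4\text{ hits})\le4\alpha\le\tfrac18.\tag{3}$$

**Step 2: An adaptive imitation.** We first ignore the limit on pieces. Let $\lambda_j=-\log(1-h_j)$. By (2) and $p\le1/2$,
$$h_j\le\lambda_j\le2p,\qquad0\le\lambda_j-\lambda_{j+1}\le2p\beta.\tag{4}$$

Give each risky arm an independent unit-rate Poisson process on $(0,\infty)$. Each arm also has a *window* $(l,r]$, initially with $l=r=0$, whose endpoints only move right. Points at or to the left of $l$ are *retired*. To *close* a window means to set $l=r$. The adversary acts as follows.

- At the start of a block, it moves right endpoints so that all windows have length $\lambda_0$.
- Until a hit occurs in the block, an arm is good exactly when its window contains a point.
- After the $(j+1)$-st miss, it closes the probed arm's window. It moves the left endpoints of all unprobed arms so that their windows have length $\lambda_{j+1}$.
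- After a hit, it closes all windows. For the rest of the block, probed arms keep their observed losses, and each other risky arm is good independently with probability $\beta$.

Let $\mathcal G_t$ be generated by the learner's random seed, the feedback before round $t$, and the points retired before round $t$. The windows in round $t$ are $\mathcal G_t$-measurable. A window is closed as soon as it is probed, so past feedback depends on the Poisson processes only through their retired parts. By independence on disjoint intervals, the current window counts are, given $\mathcal G_t$, independent Poisson variables whose means are the window lengths. Endpoints take only finitely many values, so this is an instance of the principle of deferred decisions.

In particular, a probe after $j$ misses hits with probability $1-e^{-\lambda_j}=h_j$. Repeated pulls and pulls after a hit also have the same conditional laws as under $\mu$. Thus *the entire sequence of actions and observations has the same law as under $\mu$*, and (3) continues to hold.

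**Step 3: Counting changes.** Let $K_t$ be the number of points retired before round $t$. Let $Y_t$ be the number of points in the windows in round $t$.

Within the first $Bd$ rounds, the loss vector changes only when a point enters a window, when a point is retired, or when a block containing a hit ends. Every hit retires at least one point. The number of changes through round $t\le Bd$ is therefore at most
$$(K_t+Y_t)+K_t+K_t=3K_t+Y_t.\tag{5}$$

Points are retired only immediately after probes. By (4), the conditional expected number retired by a probe made after $j$ misses is at most
$$\lambda_j+n(\lambda_j-\lambda_{j+1})+h_jn\lambda_j\le2p+2np\beta+2np^2\le\frac{6np}{m}.$$
The three terms account for the probed window, the other windows after a miss, and the other windows after a hit. The last inequality uses $np\le1$ and $m\le n$.

Let $K'$ count the points retired by the first $\lfloor32R\rfloor$ probes. Then
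$$\mathbb E[K']\le\frac{48nR}{md},\qquad\Pr(K'\ge S/6)\le\frac{288nR}{Smd}\le\frac18.\tag{6}$$

Our actual adversary follows Step 2 until it would make its $S$-th change. From then on it leaves the loss vector fixed. It therefore produces at most $S$ pieces.

**Step 4: Dynamic regret.** For $t\le Bd$, consider the process of Step 2 and let $E_t\in\mathcal G_t$ be the following event: $K_t<S/6$, and the current block has so far had no hit and fewer than $m/2$ probes.

By (3) and (6), with probability at least $1/2$ we have $N\le32R$, at most $B/4$ hits, and $K'<S/6$. In that case, the number of blocks with at least $m/2$ probes is at most
$$64R/m\le128c_0B\le B/4.$$
Then $E_t$ holds throughout at least $B/2$ blocks. Hence
$$\sum_{t\le Bd}\Pr(E_t)\ge\frac{Bd}{4}\ge\frac T8.\tag{7}$$

On $E_t$, let $j<m/2$ be the current number of misses. The conditional mean of $Y_t$ is $\Lambda=(n-j)\lambda_j$. Since $n-j\ge n/2$ and $(1-\beta)^j\ge1-j\beta\ge1/2$, equations (2) and (4) give
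$$\frac{n}{16d}\le\Lambda\le2np\le\frac1{16}.$$

On $E_t\cap\{Y_t\le1\}$, the count in (5) is at most $S-1$. The actual adversary then agrees with Step 2 through round $t$. The action $a_t$ is $\mathcal G_t$-measurable, and there are two cases.

- If it is a probe, its regret is $1/2$ when $Y_t=0$.
- Otherwise it is arm 1 or a previously missed arm, and its regret is at least $1/2$ when $Y_t=1$.

In either case, the indicated event has conditional probability at least $\Lambda e^{-\Lambda}$. Dynamic regret is nonnegative in every round, so (7) yields
$$\mathbb E[\mathrm{DReg}]\ge\frac T8\cdot\frac12\cdot\frac{n}{16d}\,e^{-1/16}\ge\frac{nT}{300d}.$$
By averaging, we may fix the adversary's randomness. $\square$

*Proof of Theorem 1.* Let $D^\star$ be the algorithm's worst-case expected dynamic regret over $\mathrm{Ada}(S)$.

We first recover the known bound $D^\star=\Omega(\min\{T,\sqrt{SAT}\})$. Take
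$$m=n,\qquad d=\big\lceil\max\{8n,2\sqrt{nT/S}\}\big\rceil\le T.$$
Suppose $D^\star\le c_0nT/d$. Since $\mathrm{SReg}\le\mathrm{DReg}$, Lemma 1 applies with $(S,c_0nT/d)$ in place of $(Q,R)$. It gives $D^\star\ge nT/(300d)$, a contradiction. Thus $D^\star>c_0nT/d$, as required.

Now put $C=1/c_0$ and
$$\Psi=\min\Big\{T,\ \frac{SAT}{R},\ \Big(\frac{SQA^2T^2}{R}\Big)^{1/3},\ A\sqrt{QT}\Big\}.$$
It remains to show $D^\star=\Omega(\Psi)$. By the first part, we may assume $\Psi>3C\sqrt{SAT}$. Take
$$d=\lceil CAT/\Psi\rceil,\qquad m=\min\{n,\ Qd^2/(4T)\}.$$
We verify the conditions of Lemma 1.

- Since $\Psi\le T$, we have $d\ge8n$. Since $\Psi\le A\sqrt{QT}$, we have $m\ge1$. The definition of $m$ gives $Qd^2\ge4mT$.
- We have $d\le\frac23\sqrt{AT/S}\le\sqrt{nT/S}$. Hence $d\le T$ and $Smd/n\le mT/d$.
- If $m=n$, then $Smd/n=Sd\ge CR$. Otherwise, $Smd/n=SQd^3/(4nT)\ge C^3R/4\ge CR$.

The lemma gives $D^\star\ge nT/(300d)\ge\Psi/(1200C)$. $\square$

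## Appendix C: Concentration and the Adviser

We use two known results.

**Lemma 2** (Freedman-type inequality; Foster et al., 2021, Lemma A.3). *Let $X_1,\dots,X_N\in[0,M]$ be adapted to a filtration $(\mathcal F_i)$. With probability at least $1-\delta$, each of $\sum_iX_i$ and $\sum_i\mathbb E[X_i\mid\mathcal F_{i-1}]$ is at most twice the other plus $8M\log(2/\delta)$.*

**Lemma 3** (Wei and Luo, 2018, Theorem 7; see also Bubeck et al., 2019, Section 2.1). *Run optimistic Broad-OMD with learning rate $\eta\le1/162$. Let its prediction $\hat c_s(a)$ be the last loss it observed for arm $a$, initially $0$. Against any adaptive adversary and for every arm $a$, its actions $i_s$ satisfy*
$$\mathbb E\sum_{s=1}^T\big(c_s(i_s)-c_s(a)\big)=O\left(\frac{A\log T}{\eta}+\eta\,\mathbb E\sum_{s=1}^T\big(c_s(i_s)-\hat c_s(i_s)\big)^2\right).$$

**Lemma 4.** *Assume $SA\le T$. Let $\tau$ be the last round before Algorithm 1 changes to EXP3 or sweeping, or $T$ if it never does. Against any adaptive adversary and for every arm $a$,*
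$$\mathbb E\sum_{t\le\tau}\big(c_t(y_t)-c_t(a)\big)=O(\sqrt{AT}\log T).$$

*Proof.* The training coin in round $t$ is independent of $c_t$, $y_t$ and the event $\{t\le\tau\}$. The expectation is therefore $1/\rho$ times the corresponding expectation over training rounds.

Pad the training rounds with zero loss vectors to length $T$. For the adviser, this is a game against a randomized adaptive adversary. There are at most $SA+1$ surprises before the padding and at most $A$ during it. Lemma 3 bounds the regret of this game by $O(A\sqrt S\log T)$. Dividing by $\rho$ proves the claim. $\square$

Each arm causes at most one surprise per piece. Hence Algorithm 1 never changes to EXP3 against $\mathrm{Ada}(S)$.

## Appendix D: Guarantees of Scout

Throughout this appendix, condition on the adversary's randomness, the training coins, and the uniform variables used to draw the advice. Renumber Scout's rounds consecutively. Deleting training rounds cannot increase the number of pieces.

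Under this conditioning, $(c_t,y_t)$ is determined by the history before round $t$, as is whether Scout plays that round. For an oblivious adversary, the whole sequence $(c_t,y_t)$ and the time of any change to EXP3 are fixed. This is because the adviser never uses Scout's observations.

There are at most $2T/d$ blocks. Let $f_k$ be the first round of block $k$, and let $\mathbb E_k$ condition on the history before $\xi_k$ is drawn. Write $x_t,V_t$ for the values of $x,V$ at the start of round $t$. Note that $m+5\le d/2$.

A *tenure* begins when an audit creates an incumbent, and ends when the incumbent is discarded. Replacing $b$ by a better arm does not end it. During a tenure $x$ never increases, so
$$\sum_{\text{checks in one tenure}}\big(x_t-c_t(y_t)\big)^+\le1.\tag{8}$$

### D.1 Regret relative to the advice

**Lemma 5.** *Against any adaptive adversary, summing over the rounds that Scout plays,*
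$$\mathbb E\sum_t\big(c_t(a_t)-c_t(y_t)\big)\le24mT/W.$$

*Proof.* Each audit contributes at most $m+1$. An ordinary round without an incumbent contributes zero. An ordinary round with an incumbent contributes at most
$$\mathbb I\{\text{no check}\}\big(x_t-c_t(y_t)\big)+\mathbb I\{\text{discard}\}.$$
The first term has the same conditional mean as $\mathbb I\{\text{check}\}(V_t-1)(x_t-c_t(y_t))$.

Fix a tenure, and let $\Gamma=\sum g_t$, where sums run over its checks. We have $4\le V_t\le4+\Gamma$. By (8),
$$\sum(V_t-1)\big(x_t-c_t(y_t)\big)\le3+\Gamma-\sum(V_t-1)g_t\le3-\frac12\sum V_tg_t.$$
Every tenure begins with an audit and has at most one discard. The expectation in the lemma is thus at most
$$\mathbb E\sum_k\xi_k(m+5-\kappa_k).$$
For an unfinished last block, we define $\kappa_k$ and $w_{k+1}$ by the usual formulas.

The update of $w_k$ implies
$$\xi_k(m+5-\kappa_k)\le w_{k+1}-w_k+(m+5)\,\xi_k\,\mathbb I\{w_k>W-m-5\}.$$
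The differences sum to at most zero, since $w_1=W$. When the indicator is one, $w_k\ge W/2$, so $\mathbb E_k[\xi_k]\le2d/W$. The total is at most $(m+5)(2T/d)(2d/W)\le24mT/W$. $\square$

### D.2 Blocks without changes

Call an incumbent *sound* in round $t$ if $c_t(b)\le x_t$. Let $x_k^\star=x_{f_k}$ if there is a sound incumbent in round $f_k$, and let $x_k^\star=1$ otherwise.

A block is *calm* if it is complete and lies within one piece. Let $J_k$ be block $k$ without its first $m+1$ rounds. In an ordinary round with an incumbent, define
$$e_t=\mathbb I\{\text{check}\}\,g_t+\big(x_t-c_t(y_t)\big)^++\mathbb I\{\text{discard}\}.$$
Set $e_t=0$ in all other rounds.

**Lemma 6.** *The following hold for every calm block $k$.*

*(a) For $t\in J_k$, we have $c_t(a_t)\le\min\{c_t(y_t),x_k^\star\}+e_t$.*

*(b) If $\xi_k=1$, then throughout $J_k$ there is a sound incumbent with $x_t\le u_k$.*

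*(c) If $f_{k+1}$ lies in the same piece, then $x_{k+1}^\star\le x_k^\star-\xi_k(x_k^\star-u_k)^+$.*

*Moreover, suppose there are always at most $L$ pieces. Then $\mathbb E\sum_te_t=O(Ld+T/d)$, and with probability at least $1-2\delta$,*
$$\sum_te_t=O\big(Ld+T/d+d\log(2/\delta)\big).$$

*Proof.* In a calm block, a sound incumbent is never discarded, and every update preserves soundness without increasing $x$. An audit discards an unsound incumbent in its last round, and leaves a sound one with $x\le u_k$. This proves (b) and (c).

It also shows that $x_t\le x_k^\star$ in ordinary rounds, with the convention $x_t=1$ when there is no incumbent. Each possible action in an ordinary round satisfies $c_t(a_t)\le\min\{c_t(y_t),x_t\}+e_t$. This proves (a).

Next we count tenures. A tenure created by an audit contained in a piece cannot end in that piece. So at most two tenures end in any piece: one already in progress at its start, and one created by an audit that straddles its start. None ends in the first piece. There are therefore at most $2L$ tenures, and at most $2L$ discards.

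The checks with $V_t<d$ contribute at most $d$ per tenure to $\sum g_t$. The checks with $V_t=d$ contribute at most one each, and their conditional probabilities sum to at most $T/d$.

Finally, $(x_t-c_t(y_t))^+$ is the conditional mean of
$$\mathbb I\{\text{check}\}\,V_t\big(x_t-c_t(y_t)\big)^+\in[0,d].$$
By (8), these variables sum to at most $2Ld$. Taking expectations proves the first bound on $\sum_te_t$. Two applications of Lemma 2 prove the second. $\square$

### D.3 The audit statistic on oblivious sequences

For independent uniform arms $U_1,\dots,U_m$, define
$$\varphi_t(v)=\mathbb E_U\Big[\big(v-\min_{i\le m}c_t(U_i)\big)^+\Big].$$
This function is convex, nondecreasing and $1$-Lipschitz, and it maps $[0,1]$ into $[0,1]$.

**Lemma 7.** *There is a universal constant $C_0$ such that the following holds. On any sequence in $\mathrm{Obl}(Q)$, with the alarm disabled, with probability at least $1-1/T$,*
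$$Z+\sum_t\varphi_t\big(c_t(a_t)\big)\le C_0\Big(Qd+\frac{mT+W^2}{d}+W\log T\Big).$$

*Proof.* We use Lemma 2 six times, including twice through Lemma 6, each time with $\delta=1/(6T)$. For a calm block, put
$$H_k=\sum_{t\in J_k}\varphi_t\big(\min\{c_t(y_t),x_k^\star\}\big).$$
Put $H_k=0$ for other blocks. Because the adversary is oblivious, both calmness and $H_k$ are determined before $\xi_k$ is drawn.

At most $Q$ blocks are not calm. Lemma 6(a) gives
$$\sum_t\varphi_t\big(c_t(a_t)\big)\le Qd+\frac{4mT}{d}+\sum_te_t+\sum_kH_k.\tag{9}$$
Lemma 6 bounds $\sum_te_t$. We split the last sum according to $w_k$.

**Blocks with $w_k\le2d$.** Let $X_k=d\,\xi_k(x_k^\star-u_k)^+$ for calm blocks, and $X_k=0$ otherwise. By Lemma 6(c), these variables sum to at most $d$ within each piece. For a calm block with $w_k\le2d$,
$$\mathbb E_k[X_k]=\frac{d}{w_k}\,d\,\varphi_{f_k}(x_k^\star)\ge\frac{H_k}{2}.$$
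Lemma 2 gives
$$\sum_{k:w_k\le2d}H_k=O(Qd+d\log T).\tag{10}$$

**Blocks with $w_k>2d$.** Fix a calm block, and condition on $\xi_k=1$ and on the outcome of the audit. By Lemma 6(b), each round $t\in J_k$ adds to $P_k$ an amount in $[0,d]$ with conditional mean at least $(c_t(y_t)-u_k)^+$. Put
$$\sigma=\sum_{t\in J_k}\big(c_t(y_t)-u_k\big)^+\le d.$$
Let $P'$ be the running total of $P_k$, stopped when it first reaches $d$. Then $P'\le2\min\{P_k,d\}$, and optional stopping gives
$$\mathbb E[P']\ge\sigma\Pr(P_k<d)\ge\sigma-\mathbb E[\min\{P_k,d\}].$$
Hence $\mathbb E[\min\{P_k,d\}]\ge\sigma/3$.

The mean of $\sigma$ over the audit is $\sum_{t\in J_k}\varphi_t(c_t(y_t))\ge H_k$. Therefore
$$X_k'=\mathbb I\{w_k>2d\}\,\xi_kw_k\kappa_k/d\in[0,W]$$
satisfies $\mathbb E_k[X_k']\ge\mathbb I\{w_k>2d\}H_k/6$.

We bound $\sum_kX_k'$ with the potential $w_k^2$. If $\xi_k=1$ and $w_k>2d$, the projection can only decrease its argument. So
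$$w_{k+1}^2\le(w_k+m+5-\kappa_k)^2\le w_k^2+3(m+5)w_k-w_k\kappa_k.$$
If $\xi_k=1$ and $w_k\le2d$, we still have $w_{k+1}^2\le w_k^2+3(m+5)w_k$. If $\xi_k=0$, then $w_{k+1}=w_k$. Summing gives
$$d\sum_kX_k'\le W^2+3(m+5)\sum_k\xi_kw_k.$$
Since $\mathbb E_k[\xi_kw_k]=d$, Lemma 2 gives $\sum_k\xi_kw_k=O(T+W\log T)$. Applying Lemma 2 to $X_k'$ and using $m\le d$, we obtain
$$\sum_{k:w_k>2d}H_k=O\Big(\frac{W^2+mT}{d}+W\log T\Big).\tag{11}$$
Equations (9)–(11) prove the bound on $\sum_t\varphi_t(c_t(a_t))$.

**Bounding $Z$.** Its increments lie in $[0,W]$ and have conditional mean at most $d$. If blocks $k-1$ and $k$ lie within one piece, the conditional mean of the $k$-th increment is at most
$$d\,\varphi_{f_k}(\bar\ell_{k-1})\le\sum_{t\in\text{block }k-1}\varphi_t\big(c_t(a_t)\big),$$
by convexity. There are at most $2Q$ other indices $k$. A final application of Lemma 2 completes the proof. $\square$

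### D.4 Dynamic regret against adaptive adversaries

**Lemma 8.** *Let $\mathrm{DReg}'$ be the dynamic regret on the rounds that Scout plays. Against $\mathrm{Ada}(S)$,*
$$\mathbb E[\mathrm{DReg}']\le\frac{2A}{m}\mathbb E[Z]+(S+1)d+SW\,\mathbb I\{m>1\}.\tag{12}$$
*If $m=A$ and $W=d$, then also*
$$\mathbb E[\mathrm{DReg}']=O(Sd+AT/d).\tag{13}$$

*Proof.* Against $\mathrm{Ada}(S)$, Scout stops only at the end of a block or at the end of the horizon. It is therefore known at the start of a block whether that block will be complete.

**Proof of (12).** Consider a complete block $k\ge2$. Let $a^\star$ minimize $c_{f_k}$, and put
$$\Delta_k=\big(\bar\ell_{k-1}-c_{f_k}(a^\star)\big)^+\le1.$$
Both are determined before $\xi_k$ is drawn. If block $k-1$ and round $f_k$ lie in one piece, the dynamic regret of block $k-1$ equals $d\Delta_k$. Allowing for the changes and the last two blocks,
$$\mathrm{DReg}'\le(S+1)d+\sum_kd\Delta_k.$$

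Condition on the history and on $\xi_k=1$. Let $I$ be the event that the loss vector is not constant over the first $m$ rounds of the block. Let $F$ be the event that one of the $m$ random pulls selects $a^\star$ before any change in the block.

For $i\le m$, let $G_i$ be the event that the loss vector is constant through the $i$-th round of the block and that the first $i-1$ pulls avoid $a^\star$. This event is determined before the $i$-th pull. It contains the complement of $F\cup I$. Hence
$$\Pr(F)=\frac1A\sum_{i=1}^m\Pr(G_i)\ge\frac mA\big(1-\Pr(F)-\Pr(I)\big),$$
which gives $1\le(2A/m)\Pr(F)+\Pr(I)$.

Let $z_k$ be the increment of $Z$ in block $k$. On $F$, we have $z_k\ge w_k\Delta_k$. The audit occurs with probability $d/w_k$, so
$$d\Delta_k\le\frac{2A}{m}\mathbb E_k[z_k]+W\,\mathbb E_k\big[\xi_k\mathbb I\{I\}\big].$$
The event $I$ occurs in fewer than $S$ audits, and it is impossible when $m=1$. Summing over $k$ proves (12).

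**Proof of (13).** When $W=d$, every block has an audit. Call block $k$ *settled* if $x_k^\star\le\min_ac_{f_k}(a)$. By Lemma 6(a), a calm settled block has dynamic regret at most $A+1+\sum_{t\in J_k}e_t$.

In any complete block, the $A$ random pulls include a given minimizer of $c_{f_k}$ with conditional probability at least $1/2$. When this happens, Lemma 6(c) shows that all later blocks starting in the same piece are settled. So it happens in at most one unsettled block starting in each piece. The expected number of complete unsettled blocks is therefore at most $2S$.

At most $S$ blocks are not calm. Adding these contributions and the bound on $\mathbb E\sum_te_t$ from Lemma 6 proves (13). $\square$

## Appendix E: Proofs of Theorems 2 and 3

EXP3 has expected regret $O(\sqrt{AT\log A})$ against each fixed arm, also under an adaptive adversary (Auer et al., 2002). Together with Lemmas 4 and 5, this shows that Algorithm 1 satisfies
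$$\max_a\mathbb E[\mathrm{SReg}(a)]\le O(\sqrt{AT}\log T)+\frac{24mT}{W}+T\Pr(\text{alarm})\tag{14}$$
against every adversary. For a fixed loss sequence, the left side equals $\mathbb E[\mathrm{SReg}]$. Training rounds add at most $\rho T=\sqrt{SAT}$ to the expected dynamic regret.

*Proof of Theorem 2.* Write $D=\mathsf D(R)$. If $D>T/7$, EXP3 alone suffices. Otherwise $\sqrt{SAT}\le D\le T/7$, and in particular $\rho\le1$.

**Case 1: $D\ge SAT/R$.** Choose
$$d=\left\lceil\frac{AT}{\min\{R,\sqrt{SAT}\}}\right\rceil,\qquad m=A,\qquad W=d,\qquad\theta=\infty.$$
Then $7A\le d\le T$, $AT/d\le\min\{R,D\}$ and $Sd\le2D$. Equation (14) gives static regret $O(R)$, even against adaptive adversaries. Equation (13) gives dynamic regret $O(D)$.

**Case 2: $D<SAT/R$.** In this case $R<\sqrt{SAT}$, so $Q\ge S>\log^2T$. The definition of $D$ also gives
$$D\ge\min\big\{(SQA^2T^2/R)^{1/3},\ A\sqrt{QT}\big\}.\tag{15}$$
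Choose
$$d=\Big\lceil\frac{AT}{D}\Big\rceil,\qquad m=\Big\lceil\frac{QA^2T}{D^2}\Big\rceil,\qquad W=\max\Big\{d,\frac{mT}{R}\Big\},\qquad\theta=\frac{14C_0mT}{d}.$$
Then $7A\le d\le2\sqrt{AT/S}\le T$ and $Sd\le2D$.

If $m>1$, then $D<A\sqrt{QT}$, and (15) implies
$$1<\frac{QA^2T}{D^2}\le\frac{RD}{ST}<A.$$
Thus $m\le A$ in all cases. When $m>1$, we also have $m\le2RD/(ST)$. Hence
$$SW\,\mathbb I\{m>1\}\le2D.\tag{16}$$

By construction, $Qd^2\le4mT$. Using $m\le A$, $R\ge\sqrt{AT}\log T$, $Q\ge\log T$ and $d\le2\sqrt{AT}$, we get
$$Qd\le\frac{4mT}{d},\qquad W^2\le5mT,\qquad W\log T\le\frac{4mT}{d}.$$
The bound in Lemma 7 is therefore at most $\theta$. Since $Z$ is nondecreasing, the alarm has probability at most $1/T$ on $\mathrm{Obl}(Q)$. Equation (14) gives $\mathbb E[\mathrm{SReg}]=O(R)$.

Against $\mathrm{Ada}(S)$, the final value of $Z$ is at most $\theta+W=O(mT/d)$. By (12) and (16), Scout's expected dynamic regret is $O(AT/d+D)=O(D)$. By (1), the rounds after an alarm add $O(D)$. So do the training rounds. $\square$

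*Proof of Theorem 3.* If $\sqrt{SAT}>T/7$, use EXP3. Otherwise choose
$$d=\big\lceil\sqrt{AT/S}\big\rceil,\qquad m=A,\qquad W=\max\big\{d,\ \sqrt{AT}/\log T\big\},\qquad\theta=\infty.$$
Equation (14) gives the static guarantee.

If $W=d$, equation (13) gives the dynamic guarantee. If $W>d$, the bound in Lemma 7 with $Q=S$ is $O(\sqrt{SAT})$. Since $m=A$, the random arms in the definition of $\varphi_t$ include a best arm with probability at least $1/2$. Hence
$$\varphi_t\big(c_t(a_t)\big)\ge\tfrac12\Big(c_t(a_t)-\min_ac_t(a)\Big).$$
Scout's dynamic regret is therefore $O(\sqrt{SAT})$ with probability at least $1-1/T$. Adding the failure event and the training rounds completes the proof. $\square$
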